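# A Short Proof of the Sinkhorn Risk Bound for Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Zhou (2018) bounded the excess risk of label distribution learning with the Sinkhorn loss. Their argument passes through the Rademacher complexities of two loss classes, a uniform generalization theorem and a vector contraction inequality. In this paper, we give a direct proof that needs none of these. Exchanging two independent examples shows that a single potential is a supermartingale. It starts at a multiple of the complexity of the hypothesis class and ends at the deviation to be bounded. Hoeffding's lemma is the only concentration tool we quote. The proof covers every nonnegative cost matrix and gives smaller constants.

## Introduction

In label distribution learning (LDL), the target attached to an instance is a probability vector over $L$ labels (Geng 2016). When some labels are closer than others, a prediction can be scored by the cost of transporting it to the target under a cost matrix $M$. This cost is usually computed with an entropic penalty of weight $1/\lambda$, which leads to the Sinkhorn loss (Cuturi 2013).

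The main theorem of Zhao and Zhou (2018, Theorem 5) concerns empirical risk minimization (ERM) with this loss over a class $\mathcal H$. It states that, given $m$ examples, the learned hypothesis $\hat h$ satisfies

$$
R(\hat h)\le \inf_{h\in\mathcal H}R(h)+\frac{2\log L}{\lambda}+\|M\|_\infty\left(16L\,\mathfrak R_m(\mathcal H)+\sqrt{\frac{2\log(1/\delta)}{m}}\right) \tag{1}
$$

with probability at least $1-\delta$.

The published proof sketch has several layers. A generalization theorem, which rests on symmetrization and McDiarmid's inequality, introduces the Rademacher complexity of the Sinkhorn loss class. This is compared with the complexity of the unregularized loss class. A Lipschitz estimate and the vector contraction inequality of Maurer (2016) then remove the loss. Maurer's inequality in turn needs Khintchine's inequality and a further induction over the sample.

We show that one pass over the sample is enough. Our contributions are as follows.

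1) We replace symmetrization and vector contraction by one exchange step, proved in a few lines. The same step defines a supermartingale, so it also yields the confidence term. No complexity of a loss class appears.

2) We obtain the Lipschitz estimate by editing a transport plan. This uses neither duality nor a triangle inequality. It therefore applies to the squared distances that Zhao and Zhou use as costs.

3) We prove (1) with $4$ or $1$ in place of $16$, according as complexity is measured on softmax scores or on vector predictions. For exact ERM, the entropic term is also halved.

After reviewing related work and fixing notation, we present the exchange argument and then derive the risk bound from it.

## Related Work

**Learning with transport losses.** The closest predecessor of (1) is due to Frogner et al. (2015, Theorem 5.1). They treat the unregularized 1-Wasserstein loss for softmax predictors, and measure complexity before the softmax. Zhao and Zhou (2018) reach the Sinkhorn loss by comparing it with the unregularized loss. We keep that comparison and reprove it. Luise et al. (2018) also study learning with the Sinkhorn loss, but for a structured prediction estimator instead of ERM.

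**Contraction inequalities.** Meir and Zhang (2003) prove scalar contraction by treating one summand at a time while the others form an arbitrary offset. Maurer (2016) extends their method to vectors, and our Lemma 1 borrows the offset device. That lemma could also be derived by symmetrizing and then following Maurer's argument, so what we contribute is its direct proof. Foster and Rakhlin (2019) obtain a better dependence on $L$ for losses that are Lipschitz in the maximum norm. Their bound has logarithmic factors and a worst-case complexity, and its proof uses chaining.

**Stability and relaxations.** Swapping an example with an independent copy is the basic step of stability analysis (Bousquet and Elisseeff 2002). Potentials in which random signs stand in for future data come from online learning (Rakhlin, Shamir, and Sridharan 2012). We combine these two ideas with the exponential moment argument of Hoeffding (1963) and Azuma (1967).

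## Preliminary

### Notations

Let $\Sigma_L$ be the probability simplex in $\mathbb R^L$, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. We fix $\lambda>0$ and $M\in\mathbb R_+^{L\times L}$, and write

$$
B=\|M\|_\infty=\max_{k,l}M_{kl},\qquad \eta=\frac{\log L}{\lambda}.
$$

We assume $B>0$, since otherwise all losses vanish. The softmax map is $s(u)_k=e^{u_k}/\sum_l e^{u_l}$. The symbols $\sigma,\sigma_1,\sigma_2,\dots$ denote independent uniform vectors in $\{-1,1\}^L$, independent of the data.

We use Hoeffding's lemma (Hoeffding 1963) in the following form. If a random variable $X$ lies in an interval of length $2B$, then for every real $t$,

$$
\mathbb E e^{tX}\le \exp\left(t\,\mathbb EX+t^2B^2/2\right). \tag{2}
$$

### Optimal Transport Distance

**Definition 1.** *(Transport and Sinkhorn Losses) For $p,y\in\Sigma_L$, let $U(p,y)$ consist of the nonnegative matrices with row sums $p$ and column sums $y$. With $H$ denoting Shannon entropy, put*

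$$
W(p,y)=\min_{P\in U(p,y)}\langle P,M\rangle,\qquad \ell(p,y)=\langle P^\lambda,M\rangle,
$$

*where $P^\lambda$ minimizes $\langle P,M\rangle-H(P)/\lambda$ over $U(p,y)$.*

## The Proposed Approach

### Problem Statements

The examples $z_i=(x_i,y_i)$, $1\le i\le m$, are independent copies of $z=(x,y)\in\mathcal X\times\Sigma_L$. For a class $\mathcal H$ of maps $h:\mathcal X\to\Sigma_L$, define

$$
R(h)=\mathbb E\,\ell(h(x),y),\qquad \hat R(h)=\frac1m\sum_{i=1}^m\ell(h(x_i),y_i).
$$

We call $\hat h\in\mathcal H$ an *$\varepsilon$-ERM* if $\hat R(\hat h)\le\inf_{\mathcal H}\hat R+\varepsilon$. As in the analysis of Zhao and Zhou, the object of study is ERM with $M$ held fixed.

**Definition 2.** *(Rademacher Complexity) For a class $\mathcal F$ of maps $\mathcal X\to\mathbb R^L$, let*

$$
\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\langle\sigma_i,f(x_i)\rangle .
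$$

*For a real-valued class, the same formula is used with scalar signs.*

This is the complexity that occurs in Maurer's inequality. If all coordinates of all $f\in\mathcal F$ belong to a real-valued class $\mathcal G$, then splitting the supremum gives

$$
\mathfrak R_m(\mathcal F)\le L\,\mathfrak R_m(\mathcal G). \tag{3}
$$

Signs are always averaged before data. We adopt the usual measurability convention: each class consists of measurable maps, and all its members are pointwise limits of sequences from one countable subclass.

### The Exchange Step

For the rest of this section, each $f\in\mathcal F$ comes with a measurable function $g_f$ of $z$. We assume that for some $c>0$,

$$
|g_f(z)|\le B,\qquad |g_f(z)-g_{f'}(z)|\le c\,\|f(x)-f'(x)\|_\infty \tag{4}
$$

for all $f,f'\in\mathcal F$ and all $z=(x,y)$.

**Lemma 1.** *If $\mathcal F$ is finite, then for every $A:\mathcal F\to\mathbb R$,*

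$$
\mathbb E_z\max_f\big\{A(f)+\mathbb Eg_f-g_f(z)\big\}\le \mathbb E_{x,\sigma}\max_f\big\{A(f)+2c\langle\sigma,f(x)\rangle\big\}.
$$

*Proof.* Let $f_z$ be the first maximizer on the left in a fixed ordering of $\mathcal F$, and let $z'$ be an independent copy of $z$. The left side equals

$$
\begin{aligned}
\mathbb E\big[A(f_z)+g_{f_z}(z')-g_{f_z}(z)\big]
&=\mathbb E\Big[\tfrac{A(f_z)+A(f_{z'})}{2}+g_{f_{z'}}(z)-g_{f_z}(z)\Big]\\
&\le\mathbb E\Big[\tfrac{A(f_z)+A(f_{z'})}{2}+c\,\|f_z(x)-f_{z'}(x)\|_\infty\Big].
\end{aligned} \tag{5}
$$

The equality exchanges $z$ and $z'$ in $g_{f_z}(z')$ and in half of $A(f_z)$.

Now fix $z,z'$, and let $k$ be a coordinate where $v=f_z(x)-f_{z'}(x)$ has largest absolute value. On the right side of the lemma, try $f=f_z$ if $\sigma_k=\operatorname{sign}(v_k)$, and $f=f_{z'}$ otherwise, with $\operatorname{sign}(0)=1$. This choice is independent of the other signs, so their terms have mean zero. The $\sigma$-average of $A(f)+2c\langle\sigma,f(x)\rangle$ is therefore $\frac12(A(f_z)+A(f_{z'}))+c|v_k|$, which is the last bracket in (5). The maximum over $f$ is at least as large. Averaging over $z,z'$ finishes the proof. □

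### The Potential

**Lemma 2.** *Under (4), for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}\Big\{\mathbb Eg_f-\frac1m\sum_{i=1}^m g_f(z_i)\Big\}\le 2c\,\mathfrak R_m(\mathcal F)+B\sqrt{\frac{2\log(1/\delta)}m}. \tag{6}
$$

*Proof.* We may assume $\mathfrak R_m(\mathcal F)<\infty$. Suppose first that $\mathcal F$ is finite. For $0\le j\le m$, define

$$
\Phi_j(z_1,\dots,z_j)=\mathbb E\max_f\Big\{\sum_{i\le j}\big(\mathbb Eg_f-g_f(z_i)\big)+2c\sum_{i>j}\langle\sigma_i,f(x_i)\rangle\Big\},
$$

where the outer expectation is over $(x_i,\sigma_i)_{i>j}$. Then $\Phi_0=2cm\,\mathfrak R_m(\mathcal F)$, and $\Phi_m/m$ is the left side of (6).

Lemma 1, with $A$ the sum of the terms having $i\ne j$, gives $\mathbb E_{z_j}\Phi_j\le\Phi_{j-1}$. Changing $z_j$ changes $\Phi_j$ by at most $2B$. Hence (2) gives, for $t>0$,

$$
\mathbb E_{z_j}e^{t\Phi_j}\le e^{t\Phi_{j-1}+t^2B^2/2}.
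$$

Iterating and applying Markov's inequality, we get $\Pr(\Phi_m>\Phi_0+r)\le e^{-tr+mt^2B^2/2}$. This bound equals $\delta$ for $r=B\sqrt{2m\log(1/\delta)}$ and $t=r/(mB^2)$.

For general $\mathcal F$, (4) and bounded convergence reduce the supremum to a countable subclass. Exhaust it by increasing finite subclasses, each of complexity at most $\mathfrak R_m(\mathcal F)$. The events that their suprema exceed the right side of (6) are increasing, and each has probability at most $\delta$. The same then holds for their union. □

## Theoretical Results

To apply Lemma 2, we need two elementary facts about transport. The first is the entropy comparison used by Zhao and Zhou (2018). The second is a form of the classical maximal coupling argument (see Villani 2008).

**Lemma 3.** *For all $p,q,y\in\Sigma_L$ and $u,v\in\mathbb R^L$:*

(a) $W(p,y)\le\ell(p,y)\le W(p,y)+\eta$.

(b) $|W(p,y)-W(q,y)|\le\frac B2\|p-q\|_1$, *and* $|W(s(u),y)-W(s(v),y)|\le 2B\|u-v\|_\infty$.

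*Proof.* (a) The first inequality holds because $P^\lambda$ is feasible. By the chain rule for entropy, every $P\in U(p,y)$ satisfies

$$
H(y)\le H(P)\le H(y)+\log L. \tag{7}
$$

If $P^*$ attains $W(p,y)$, the optimality of $P^\lambda$ gives $\langle P^\lambda-P^*,M\rangle\le (H(P^\lambda)-H(P^*))/\lambda\le\eta$.

(b) Let $\tau=\sum_k(q_k-p_k)_+=\frac12\|p-q\|_1$, which we may assume positive. In an optimal plan for $(q,y)$, multiply each row $k$ with $q_k>p_k$ by $p_k/q_k$. This does not raise the cost. The row and column sums now fall short of $p$ and $y$ by nonnegative vectors $\alpha$ and $\beta$, each of mass $\tau$. Adding $\alpha\beta^{\mathrm T}/\tau$ gives a plan for $(p,y)$ at an extra cost of at most $B\tau$. Symmetry in $p,q$ proves the first claim.

For $p=s(u)$, $q=s(v)$ and $d=\|u-v\|_\infty$, we have $p_k\ge e^{-2d}q_k$ for every $k$. Thus $\tau\le1-e^{-2d}\le2d$. □

**Theorem 1.** *Let $\hat h$ be an $\varepsilon$-ERM over $\mathcal H$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

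$$
R(\hat h)\le\inf_{h\in\mathcal H}R(h)+\varepsilon+\frac{\log L}{\lambda}+\|M\|_\infty\left(C+\sqrt{\frac{2\log(1/\delta)}m}\right), \tag{8}
$$

*where $C$ may be chosen in either of the following ways.*

(i) *For any class $\mathcal H$, take $C=L\,\mathfrak R_m(\mathcal H)$.*

(ii) *For a softmax class $\mathcal H=\{s\circ f:f\in\mathcal F\}$, take $C=4\,\mathfrak R_m(\mathcal F)$. This is at most $4L\,\mathfrak R_m(\mathcal G)$ when all scores belong to a real-valued class $\mathcal G$.*

*Proof.* In case (i), let $\mathcal F=\mathcal H$, $h_f=f$ and $c=BL/2$. In case (ii), let $h_f=s\circ f$ and $c=2B$. In both cases $2c\,\mathfrak R_m(\mathcal F)=BC$. Fix $h\in\mathcal H$ and put

$$
g_f(z)=W(h_f(x),y)-\ell(h(x),y).
$$

Both terms lie in $[0,B]$, so (4) follows from Lemma 3(b), using $\|\cdot\|_1\le L\|\cdot\|_\infty$ in case (i). Write $\hat h=h_{\hat f}$. By Lemma 3(a),

$$
\mathbb Eg_{\hat f}\ge R(\hat h)-R(h)-\eta,\qquad \frac1m\sum_{i=1}^m g_{\hat f}(z_i)\le\hat R(\hat h)-\hat R(h)\le\varepsilon,
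$$

where the expectation is over a fresh example. Lemma 2 now gives (8) with $R(h)$ in place of the infimum. Let $R(h)$ decrease to the infimum along a sequence. The failure events increase to that of (8), which therefore has probability at most $\delta$. The last assertion in (ii) is (3). □

**Remark 1.** Theorem 1 implies (1) whenever $\varepsilon\le\eta$. Zhao and Zhou define Rademacher complexity only for real-valued classes, so $\mathfrak R_m(\mathcal H)$ in (1) needs a convention. Case (i) covers the vector complexity of the predictions, which is what the contraction inequality they cite produces. Case (ii) covers complexity measured before the softmax, as in Frogner et al. (2015), for either the score vectors or the individual scores. It includes Zhao and Zhou's linear logistic model.

**Remark 2.** The allowance $\varepsilon=\eta$ also covers the two other training objectives in their paper. Their subproblem for the mapping is stated with $W$, while their Algorithm 1 uses the gradient of the regularized value. Up to a term independent of the prediction, that value is

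$$
V(p,y)=\ell(p,y)-\big(H(P^\lambda)-H(y)\big)/\lambda .
$$

By Lemma 3(a) and (7), both $W$ and $V$ lie between $\ell-\eta$ and $\ell$. An empirical minimizer of either is thus an $\eta$-ERM, and satisfies (1).

One might instead read $\mathfrak R_m(\mathcal H)$ as the scalar complexity of the individual output probabilities, that is, of $\mathcal H_{\rm out}=\{x\mapsto h(x)_k: h\in\mathcal H,\ k\le L\}$. Theorem 1 omits this reading because it makes (1) false for general classes. The following example shows this, and plays no part in the proof above.

**Proposition 1.** *For every $m\ge3$, there is a problem with $B=4$, $\eta=1/m$ and $L\,\mathfrak R_m(\mathcal H_{\rm out})\le 3/(2\sqrt m)$ in which, on every sample, some exact ERM has excess risk at least $\frac14-\frac1{2m}$. Its cost matrix is both a metric and a matrix of squared Euclidean distances.*

*Proof.* Let $n=2m$. The labels are $n$ copies of each vertex of the cube $\{0,1\}^n$ and one copy of each edge, so $L=3n2^{n-1}$. Set $\lambda=m\log L$. With orthonormal vectors $e_v$, place each copy of $v$ at $e_v$ and each edge $\{v,w\}$ at $(e_v+e_w)/2$.

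Let $M$ have zero diagonal, and let the cost between distinct labels be $2$ plus their squared distance. These costs lie in $[2,4]$, so $M$ is a metric. Appending a separate unit coordinate for each label realizes them as squared distances. A vertex and an edge have cost $5/2$ if they are incident, and $7/2$ otherwise.

The target is $y^{(j)}$, the uniform distribution on the edges in direction $j$, with $j$ drawn uniformly from $\{1,\dots,n\}$. The hypotheses are constant predictions $p_T$, one for each nonempty $T\subseteq\{1,\dots,n\}$. Here $p_T$ is uniform on the $L/3$ vertex copies for which $\sum_{j\in T}v_j$ is even. Hence $\mathcal H_{\rm out}$ consists of the constants $0$ and $3/L$, and its complexity is at most $3/(2L\sqrt m)$.

If $j\in T$, each edge in direction $j$ has exactly one even endpoint, so $W(p_T,y^{(j)})=5/2$. If $j\notin T$, half of these edges have two even endpoints and half have none, so $W(p_T,y^{(j)})\ge3$. Within each case, the cost matrix restricted to the two supports is the same up to permutations. Thus $\ell(p_T,y^{(j)})$ takes one value $a\le5/2+1/m$ for $j\in T$, and one value $b\ge3$ for $j\notin T$.

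Taking $T$ to be the set of observed directions gives an exact ERM. Its risk is at least $(a+b)/2$, because $|T|\le n/2$. The full set of directions has risk $a$, and $(b-a)/2\ge\frac14-\frac1{2m}$. □

## Conclusion

The risk bound of Zhao and Zhou follows from one exchange inequality, Hoeffding's lemma and two elementary properties of transport plans. The argument goes directly from the sample to the complexity of the hypothesis class, and it improves the constants. Like the original analysis, it treats the cost matrix as fixed. A guarantee for a cost learned from the same sample would need a further argument.
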